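\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tp}{{\scriptscriptstyle\mathrm{T}}}
\newcommand{\frob}{\mathrm{F}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\good}{\mathcal{E}}
\newcommand{\grp}{\mathcal{G}}
\newcommand{\bad}{\mathcal{S}}

\title{A short proof of the guarantees for\\ spectral clustering with rank statistics}
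\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the three main theorems of Cape, Yu, and Liao (2024) on spectral clustering of a rank-transformed data matrix: weak consistency, node-specific strong consistency, and asymptotic normality. The proof has three steps. First, changing one observation moves every other rank by at most one, so bilinear forms in the rank matrix are sub-Gaussian. Second, a single matrix identity expands the leading eigenvectors up to a quadratic remainder. Third, nodes in a block are exchangeable, so they share this remainder equally in mean square. No covariance or higher mixed moment of ranks is computed, and the only limit theorem needed is the one for i.i.d.\ sums. The resulting consistency bounds are sharper than the original ones and hold under a weaker signal condition.
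\end{abstract}

\section{Introduction and background}
\label{sec:intro}
This paper concerns the recovery of latent blocks from the leading eigenvectors of a symmetric data matrix. For matrices with independent, light-tailed entries, the theory is well developed. It includes misclustering bounds \citep{lei2015}, entrywise eigenvector expansions \citep{cape2019,abbe2020}, and central limit theorems for embedded nodes \citep{athreya2016,gallagher2024}.

Heavy-tailed entries can make the leading eigenvectors uninformative. One remedy is to replace each entry by its rank among all entries, which gives a bounded matrix but destroys independence. \citet{cyl2024}, henceforth CYL, analyze this procedure in weighted blockmodels without moment assumptions. They prove weak consistency (their Theorem~5), node-specific strong consistency (their Theorem~8), and asymptotic normality (their Theorem~14). Their argument follows the dependence explicitly. It uses exact covariance formulas for multi-sample ranks, a combinatorial bound on the trace of a fourth power, a second fourth-moment bound divided into fourteen cases, a term-by-term perturbation analysis, and the limit theorem of \citet{hajek1968} for linear rank statistics.

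The closest subsequent work that we know of is \citet{liao2025}, which studies hypothesis testing. By comparing the rank matrix with a Wigner-type proxy, they improve the operator norm bound of CYL from order $n^{3/4+\nu}$ to order $n^{1/2}$. Their main text states this for one block and reports an extension to several blocks in a supplement, which we have not consulted. Such a bound can replace the trace estimate of CYL. By itself it does not replace the fourteen-case bound, which controls a single row, or the appeal to H\'ajek's theorem.

\subsection{Overview and contributions}
We prove all three theorems from three short lemmas. Lemma~\ref{lem:conc} applies the bounded differences inequality directly to the ranks. It replaces the covariance formulas and the trace bound together, and it gives the $n^{1/2}$ rate for any number of blocks without a proxy matrix. Lemma~\ref{lem:expand} is a deterministic eigenvector expansion in operator norm. Lemma~\ref{lem:sym} passes from that norm to a single row by symmetry, which removes the fourteen-case bound and the row-wise perturbation analysis.

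The ingredients have precedents. Bounded differences were applied to simple linear rank statistics by \citet[Lemma~C6 of the arXiv version]{han2017}. The identity behind Lemma~\ref{lem:expand} is of the kind used by \citet{davis1970}. Exchangeability was used to bound one row of an eigenvector residual by \citet{athreya2016}, and for weighted graphs by \citet{gallagher2024}. Our $k$-means step is the argument of \citet[Lemma~5.3]{lei2015}, reproduced in full. For the limit law we approximate ranks through the pooled distribution function, a classical device \citep{chernoff1958,hajek1968}. The contribution here is to show that these elementary tools suffice for the full theorems. Appendix~\ref{app} contains the proofs, which use no result of CYL or of \citet{liao2025}.

\subsection{Notation}
The symbol $\|\cdot\|$ means the Euclidean norm of a vector or the operator norm of a matrix. For a matrix $X$, we write $\|X\|_{\frob}$ for its Frobenius norm, $\sigma_j(X)$ for its $j$-th largest singular value, and $\|X\|_{i,\ell_2}=\|X^{\tp}e_i\|$ for the length of its $i$-th row, where $e_i$ is a standard basis vector. The diagonal part of a square matrix is $\diag(X)$. The $L^2$ norm of a random vector $\xi$ is $(\Ex\|\xi\|^2)^{1/2}$. A membership matrix is an $n\times K$ matrix whose rows are standard basis vectors.

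\section{Rank-based spectral embedding and clustering}
\label{sec:method}
Let $A\in\R^{n\times n}$ be symmetric and put $N=n(n-1)/2$. Its matrix of normalized ranks $R$, denoted $\wt R_A$ in CYL, has zero diagonal and entries
\begin{equation}
\label{eq:ranks}
R_{ij}=\frac{1}{N+1}\sum_{a<b}1\{A_{ab}\le A_{ij}\},\qquad i\ne j.
\end{equation}
The embedding $\wh U\in\R^{n\times K}$ consists of orthonormal eigenvectors for the $K$ eigenvalues of $R$ of largest magnitude. Given $\epsilon>0$, approximate $k$-means returns any membership matrix $\wh\Theta$ and any matrix of centers $\wh Z\in\R^{K\times K}$ such that
\begin{equation}
\label{eq:kmeans}
\|\wh U-\wh\Theta\wh Z\|_{\frob}^2\le(1+\epsilon)\min_{\Theta',Z'}\|\wh U-\Theta'Z'\|_{\frob}^2,
\end{equation}
where the minimum is over all membership matrices $\Theta'$ and all $Z'\in\R^{K\times K}$.

\section{Data matrices with latent blocks}
\label{sec:model}
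\begin{definition}[Weighted blockmodel]
\label{def:model}
Let $\Theta$ be a fixed membership matrix that assigns node $i$ to block $g_i$. Let $F_{(k,\ell)}=F_{(\ell,k)}$, $1\le k,\ell\le K$, be absolutely continuous distribution functions. The symmetric matrix $A$ follows the blockmodel if its entries $A_{ij}\sim F_{(g_i,g_j)}$, $i<j$, are independent. The diagonal of $A$ plays no role.
\end{definition}

Let $\grp_k=\{i:g_i=k\}$ and $n_k=|\grp_k|$. Write $n_{\min}$ for the smallest block size and $n_{\max}'$ for the second largest, with $n_{\max}'=n$ if $K=1$. Assume $n_{\min}\ge2$. By symmetry, $\Ex[R_{ij}]=\wt B_{g_ig_j}$ for $i\ne j$, where $\wt B\in[0,1]^{K\times K}$ is symmetric. As in CYL, assume that $\wt B$ is invertible. Definition~\ref{def:model} and these two assumptions are in force throughout.

Define
\[
\Delta=\diag(\sqrt{n_1},\dots,\sqrt{n_K}),\qquad U=\Theta\Delta^{-1},\qquad \Lambda=\Delta\wt B\Delta,
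\]
and split $R=M+E$ into signal and noise by setting
\[
M=\Theta\wt B\Theta^{\tp}=U\Lambda U^{\tp},\qquad E=(R-\Ex[R])-\diag(M).
\]
The columns of $U$ are orthonormal, and $\|\diag(M)\|\le1$. The smallest nonzero singular value of $M$ is $\gamma=1/\|\Lambda^{-1}\|$, and
\begin{equation}
\label{eq:gamma}
n_{\min}\,\sigma_K(\wt B)\le\gamma\le n.
\end{equation}
To align $\wh U$ with $U$, take a singular value decomposition $U^{\tp}\wh U=W_1\Sigma W_2^{\tp}$ and put $W_\star=W_1W_2^{\tp}$.

\begin{remark}[Choice of basis]
The matrix $\Lambda$ need not be diagonal. CYL use an eigenbasis of $M$, which has the form $UO$ with $O$ orthogonal. Since $(UO)(O^{\tp}W_\star)=UW_\star$, the statements below transfer to that basis with alignment matrix $O^{\tp}W_\star$.
\end{remark}

\section{Main results}
\label{sec:main}
Each theorem is followed by a remark showing that it contains its counterpart in CYL. The bounds are expressed through the noise-to-signal ratio
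\[
\delta=9\sqrt n/\gamma .
\]

\subsection{Concentration of the matrix of normalized ranks}
\begin{lemma}[Sub-Gaussian bilinear forms]
\label{lem:conc}
For fixed $x,y\in\R^n$ with $\|x\|,\|y\|\le1$ and all $t>0$,
\begin{equation}
\label{eq:bilinear}
\Pr\big[|x^{\tp}(R-\Ex[R])y|\ge t\big]\le2e^{-t^2/4},\qquad \Ex\big[(x^{\tp}Ey)^2\big]\le3.
\end{equation}
Moreover, the event $\good=\{\|E\|\le9\sqrt n\}$ has probability at least $1-e^{-n}$.
\end{lemma}

\subsection{Weak consistency}
\begin{theorem}[Weak consistency with approximate $k$-means]
\label{thm:weak}
Put $\eta=72(2+\epsilon)K\delta^2$. On the event $\good$, and hence with probability at least $1-e^{-n}$, the following hold.
\begin{enumerate}
\item[(a)] $\|\wh U\wh U^{\tp}-UU^{\tp}\|_{\frob}\le6\delta\,\|UU^{\tp}\|_{\frob}$.
\item[(b)] If $\eta<1$, there are sets $\bad_k\subset\grp_k$ such that, after one permutation of its columns, $\wh\Theta$ agrees with $\Theta$ in every row outside $\bigcup_k\bad_k$, and
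\[
\sum_{k=1}^K\frac{|\bad_k|}{n_k}\le\sum_{k=1}^K\frac{|\bad_k|}{\min\{n_k,n_{\max}'\}}\le\eta .
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Theorem~5, Corollary~6, and Theorem~7 of CYL]
Theorem~5 of CYL assumes, among other conditions, that $c^{-1}(2+\epsilon)Kn^{1+\nu}/\gamma^2<1$ for some $\nu>0$ and an absolute constant $c$. It bounds $\sum_k|\bad_k|/n_k$ by this quantity with probability at least $1-n^{-\nu}$. With $c=1/5832$, the quantity equals $\eta n^{\nu}$. The assumption thus gives $\eta<1$. Since $\gamma\le n$, it also gives $\nu<1$, so $e^{-n}\le n^{-\nu}$. Hence (b) implies their theorem.

By (b), the misclustered fraction is at most $\eta n_{\max}'/n$ overall and at most $\eta$ in each block. Together with \eqref{eq:gamma}, this gives their Corollary~6, while (a) gives their Theorem~7. The powers of $n^{\nu}$ in their bounds disappear, and their conditions $K\le n^{1/2}$ and $\gamma>Cn^{3/4+\nu}$ are absent from Theorem~\ref{thm:weak}.
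\end{remark}

\subsection{Node-specific strong consistency}
\begin{theorem}[Error in a single row]
\label{thm:strong}
Suppose $\gamma>18\sqrt n$. For each node $i$ and each $t>0$, with probability at least $1-t^{-2}-e^{-n}$,
\[
\|\wh U-UW_\star\|_{i,\ell_2}\le t\sqrt K\left(\frac{2}{\gamma}+\frac{972\,n}{\gamma^2\sqrt{n_{g_i}}}\right).
\]
\end{theorem}

\begin{remark}[Theorem~8 and Corollary~9 of CYL]
Theorem~8 of CYL assumes $\gamma\ge Cn^{3/4+\nu}$ with $C$ large and $0<\nu<1/4$. With probability $1-\Oh(n^{-\nu})$, it bounds the same row norm by a constant times a sum of five nonnegative terms. The first and last are
\[
K^{1/2}n^{\nu/2}\gamma^{-1}\qquad\text{and}\qquad Kn_{g_i}^{-1/2}n^{1+\nu}\gamma^{-2}.
\]
Taking $t=n^{\nu/2}$ in Theorem~\ref{thm:strong} shows that these two terms suffice. Their Corollary~9 is the special case in which all $n_k$ and $\gamma$ have order $n/K$.
\end{remark}

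\subsection{Asymptotic normality}
Now fix $K$, the distributions $F_{(k,\ell)}$, and positive proportions $\pi_1,\dots,\pi_K$, and let $n\to\infty$ with $n_k=n\pi_k$. Define the pooled distribution function and the matrices
\[
H=\sum_{k,\ell=1}^K\pi_k\pi_\ell F_{(k,\ell)},\qquad
\Gamma^{(k)}=\diag\Big(\pi_\ell\Var_{X\sim F_{(k,\ell)}}[H(X)]:1\le\ell\le K\Big).
\]

\begin{theorem}[Asymptotic normality of the embedding]
\label{thm:clt}
Suppose $\Xi_n=n^{3/2}\Delta^{-1}\wt B^{-1}\Delta^{-2}$ converges to a matrix $\Xi$. Let $i$ be a node with $g_i=k$, and put $\xi_n=n^{-1/2}\Theta^{\tp}(R-\Ex[R])e_i$. Then $\Cov[\xi_n]\to\Gamma^{(k)}$, and the $i$-th row of
\[
n(\wh U-UW_\star)W_\star^{\tp}
\]
converges in distribution to $\mathcal N_K(0,\Xi\,\Gamma^{(k)}\,\Xi^{\tp})$.
\end{theorem}

\begin{remark}[Theorem~14 of CYL]
This is the conclusion of Theorem~14 of CYL, with $W_\star^{\tp}$ as their second orthogonal matrix. They define $\Gamma^{(k)}$ as the limit of $\Cov[\xi_n]$ and assume that it exists and has full rank. They also assume a lower bound on the entrywise variances. None of these assumptions is needed here.
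\end{remark}

\section{Discussion}
\subsection{Uniformity over nodes}
The same lemmas control all rows at once. Let $Q=I-UU^{\tp}$ and apply the tail bound in \eqref{eq:bilinear}, with $t=4\sqrt{\log n}$, to each of the $nK$ entries of $Q(R-\Ex[R])U$. Lemma~\ref{lem:expand} then shows that, with probability at least $1-e^{-n}-2n^{-2}$,
\[
\max_i\|\wh U-UW_\star\|_{i,\ell_2}\le\frac{\sqrt K\,(1+4\sqrt{\log n})}{\gamma}+\frac{972\,n}{\gamma^2}.
\]
Under the hypotheses $K\le n^{1/2}$ and $\gamma\ge Cn^{3/4+\nu}$ of CYL, the right side is $o(n^{-1/2})$. Thus $\max_i n_{g_i}^{1/2}\|\wh U-UW_\star\|_{i,\ell_2}\to0$ in probability, so strong consistency holds simultaneously for all nodes.

\subsection{Scope of the argument}
The concentration of $R-\Ex[R]$ uses only the independence of the raw entries, so it holds without block structure. The symmetry step is more special, because it gains a factor $n_{g_i}^{-1/2}$ only when node $i$ has $n_{g_i}$ exchangeable copies. Models with a different fixed parameter for each node would require another argument at that step.

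\appendix
\section{Proofs}
\label{app}

\subsection{Standard tools}
Besides the i.i.d.\ central limit theorem and elementary facts, we use three textbook results.
\begin{itemize}
\item \emph{Bounded differences} (\citealp{mcdiarmid1989}; \citealp[Corollary~3.2 and Theorem~6.2]{blm2013}). Let $S$ be a function of independent variables that changes by at most $d_p$ when only the $p$-th variable changes, and let $d=(d_p)$. Then $\Var[S]\le\|d\|^2/4$ and $\Pr[|S-\Ex[S]|\ge t]\le2\exp(-2t^2/\|d\|^2)$.
\item \emph{Nets} \citep[Lemmas~5.2 and~5.4]{vershynin2012}. There is a set $\mathcal X$ of at most $9^n$ unit vectors in $\R^n$ such that $\|X\|\le2\max_{x\in\mathcal X}|x^{\tp}Xx|$ for every symmetric $X\in\R^{n\times n}$.
\item \emph{Weyl's inequality} \citep[Chapter~III]{bhatia1997}. For matrices of equal size, $|\sigma_j(X)-\sigma_j(Y)|\le\|X-Y\|$ for all $j$.
\end{itemize}

\subsection{Proofs: concentration}
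\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Index the $N$ pairs $i<j$ by $p$. Then $x^{\tp}Ry=\sum_pc_pR_p$, where $c_{ij}=x_iy_j+x_jy_i$ and
\[
\|c\|^2\le2\sum_{i\ne j}x_i^2y_j^2\le2.
\]
Change one observation $A_p$. This moves $R_p$ by at most $1$. For $q\ne p$, it affects just one indicator in \eqref{eq:ranks}, so it moves $R_q$ by at most $1/(N+1)$. Since $\sum_q|c_q|\le\sqrt N\|c\|$, the form $x^{\tp}Ry$ moves by at most
\[
d_p=|c_p|+\|c\|/\sqrt N .
\]
By the triangle inequality $\|d\|\le2\|c\|$, so $\|d\|^2\le8$. Bounded differences gives the tail bound in \eqref{eq:bilinear} and $\Var[x^{\tp}Ry]\le2$. Therefore
\[
\Ex[(x^{\tp}Ey)^2]=\Var[x^{\tp}Ry]+(x^{\tp}\diag(M)y)^2\le3.
\]
Finally, a union bound over $\mathcal X$ with $t=4\sqrt n$ gives
\[
\Pr\big[\|R-\Ex[R]\|>8\sqrt n\big]\le2\cdot9^ne^{-4n}\le e^{-n},
\]
and $\|E\|\le\|R-\Ex[R]\|+1$.
\end{proof}

\subsection{Proofs: weak consistency}
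Let $V=\wh UW_\star^{\tp}$ be the aligned embedding. The matrices $V-U$ and $\wh U-UW_\star$ differ by an orthogonal factor on the right, so their operator, Frobenius, and row norms agree. Put
\[
\wh P=\wh U\wh U^{\tp}=VV^{\tp},\qquad \wh Q=I-\wh P,\qquad Q=I-UU^{\tp},
\]
and define the remainder $T$ by
\begin{equation}
\label{eq:expand}
V-U=QEU\Lambda^{-1}+T.
\end{equation}

\begin{lemma}[First-order expansion]
\label{lem:expand}
On $\good$, we have $\|V-U\|\le3\delta$ and $\|T\|\le12\delta^2$.
\end{lemma}

\begin{proof}
On $\good$, we have $\|E\|\,\|\Lambda^{-1}\|\le\delta$. Since $M$ has rank $K$, Weyl's inequality gives $\|R\wh Q\|=\sigma_{K+1}(R)\le\|E\|$. Multiply the equation $U=(R-E)U\Lambda^{-1}$ by the projection $\wh Q$, which commutes with $R$, to get
\begin{equation}
\label{eq:identity}
\wh QU=(R\wh Q)(\wh QU)\Lambda^{-1}-\wh QEU\Lambda^{-1}.
\end{equation}
Each term on the right has norm at most $\delta$, so $\|\wh QU\|\le2\delta$. Now $U^{\tp}\wh QU=W_1(I-\Sigma^2)W_1^{\tp}$, and the entries of $\Sigma$ lie in $[0,1]$. Hence
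\begin{equation}
\label{eq:cos}
\|I-\Sigma\|\le\|I-\Sigma^2\|=\|\wh QU\|^2\le4\delta^2.
\end{equation}
Because $(V-U)^{\tp}(V-U)=2W_1(I-\Sigma)W_1^{\tp}$, we obtain $\|V-U\|\le3\delta$. The identity
\begin{equation}
\label{eq:proj}
Q-\wh Q=VV^{\tp}-UU^{\tp}=(V-U)V^{\tp}+U(V-U)^{\tp}
\end{equation}
then gives $\|Q-\wh Q\|\le6\delta$. Finally, write $V-U=(V-\wh PU)-\wh QU$ and substitute $\wh PU=\wh UW_2\Sigma W_1^{\tp}$ and \eqref{eq:identity}. This yields
\[
T=\wh UW_2(I-\Sigma)W_1^{\tp}-(R\wh Q)(\wh QU)\Lambda^{-1}+(\wh Q-Q)EU\Lambda^{-1}.
\]
The three terms have norms at most $4\delta^2$, $2\delta^2$, and $6\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Work on $\good$. Lemma~\ref{lem:expand} gives $\|V-U\|_{\frob}\le3\sqrt K\delta$. Part (a) follows from \eqref{eq:proj} and $\|UU^{\tp}\|_{\frob}=\sqrt K$.

For (b), write $UW_\star=\Theta Z$ with $Z=\Delta^{-1}W_\star$. The pair $(\Theta,Z)$ is a competitor in \eqref{eq:kmeans}, so
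\begin{equation}
\label{eq:fit}
\|\wh\Theta\wh Z-\Theta Z\|_{\frob}^2
\le2\|\wh\Theta\wh Z-\wh U\|_{\frob}^2+2\|\wh U-\Theta Z\|_{\frob}^2
\le2(2+\epsilon)\|V-U\|_{\frob}^2\le\eta/4.
\end{equation}
Put $m_k=\min\{n_k,n_{\max}'\}$. The rows $z_k$ of $Z$ are orthogonal with lengths $n_k^{-1/2}$. For $k\ne\ell$, we have $\min\{n_k,n_\ell\}\le n_{\max}'$, and therefore
\[
\|z_k-z_\ell\|^2=n_k^{-1}+n_\ell^{-1}\ge\max\{m_k^{-1},m_\ell^{-1}\}.
\]
The open balls $\mathcal B_k$ with centers $z_k$ and radii $1/(2\sqrt{m_k})$ are thus disjoint. Let $\bad_k$ consist of those $i\in\grp_k$ for which row $i$ of $\wh\Theta\wh Z$ lies outside $\mathcal B_k$. Each such row contributes at least $1/(4m_k)$ to the left side of \eqref{eq:fit}, so $\sum_k|\bad_k|/m_k\le\eta$.

If $\eta<1$, then $|\bad_k|<n_k$ for every $k$, so each of the $K$ disjoint balls contains a row of $\wh Z$. As $\wh Z$ has $K$ rows, each ball contains exactly one. Relabel the clusters so that row $k$ lies in $\mathcal B_k$. Every node of $\grp_k\setminus\bad_k$ then receives label $k$.
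\end{proof}

\subsection{Proofs: node-specific strong consistency}
\begin{lemma}[One row of the remainder]
\label{lem:sym}
If $\delta<1/2$, then $\Ex\big[\|T\|_{i,\ell_2}^2\,1_{\good}\big]\le K(12\delta^2)^2/n_{g_i}$ for each node $i$.
\end{lemma}

\begin{proof}
We first check that, on $\good$, the matrix $V$ does not depend on the choice of eigenvectors or singular vectors. By Weyl's inequality,
\[
\sigma_K(R)\ge\gamma-\|E\|>\|E\|\ge\sigma_{K+1}(R),
\]
so $R$ determines $\wh P$. By \eqref{eq:cos}, $\Sigma$ is invertible. From $\wh PU=\wh UW_2\Sigma W_1^{\tp}$ and $U^{\tp}\wh PU=W_1\Sigma^2W_1^{\tp}$, we get
\begin{equation}
\label{eq:polar}
V=\wh PU(U^{\tp}\wh PU)^{-1/2}.
\end{equation}

Let $\Pi$ be the permutation matrix that swaps $i$ with another node $j$ of the same block. The swap preserves the law of the off-diagonal entries of $A$ and commutes with ranking, so $\Pi R\Pi^{\tp}$ has the same law as $R$. Also $\Pi U=U$, so $\Pi$ commutes with $M$ and $Q$. Replacing $R$ by $\Pi R\Pi^{\tp}$ therefore sends $E$ to $\Pi E\Pi^{\tp}$ and preserves $\good$. On $\good$, it sends $\wh P$ to $\Pi\wh P\Pi^{\tp}$, hence $V$ to $\Pi V$ by \eqref{eq:polar}, and hence $T$ to $\Pi T$ by \eqref{eq:expand}.

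It follows that rows $i$ and $j$ of $T1_{\good}$ have the same law. Summing over the block and using Lemma~\ref{lem:expand},
\[
n_{g_i}\Ex\big[\|T\|_{i,\ell_2}^2\,1_{\good}\big]\le\Ex\big[\|T\|_{\frob}^2\,1_{\good}\big]\le K(12\delta^2)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
The hypothesis says that $\delta<1/2$. Apply \eqref{eq:bilinear} with $x=Qe_i$ and with $y$ equal to each column of $U$ in turn. This gives
\[
\Ex\big[\|QEU\Lambda^{-1}\|_{i,\ell_2}^2\big]\le3K/\gamma^2 .
\]
By \eqref{eq:expand}, Lemma~\ref{lem:sym}, and the triangle inequality, $\|V-U\|_{i,\ell_2}1_{\good}$ has $L^2$ norm at most $\sqrt K\,(2/\gamma+12\delta^2/\sqrt{n_{g_i}})$. By Markov's inequality, it exceeds $t$ times this value with probability at most $t^{-2}$. Since $\Pr[\good]\ge1-e^{-n}$ and $12\delta^2=972n/\gamma^2$, the theorem follows.
\end{proof}

\subsection{Proofs: asymptotic normality}
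\begin{proof}[Proof of Theorem~\ref{thm:clt}]
We first reduce the claim to a limit theorem for $\xi_n$. Since $\Lambda^{-1}=n^{-3/2}\Xi_n\Delta$ and $\Xi_n$ is bounded, we have $n\|\Lambda^{-1}\|=\Oh(1)$ and $\delta=\Oh(n^{-1/2})$. Substitute $Q=I-UU^{\tp}$ and $Ee_i=(R-\Ex[R])e_i-M_{ii}e_i$ into row $i$ of \eqref{eq:expand} to obtain
\[
n(V-U)^{\tp}e_i=\Xi_n\xi_n-n\Lambda^{-1}\big(M_{ii}I+U^{\tp}EU\big)U^{\tp}e_i+nT^{\tp}e_i .
\]
The second term has $L^2$ norm $\Oh(n^{-1/2})$, because $\|U^{\tp}e_i\|=n_k^{-1/2}$ and $\Ex\|U^{\tp}EU\|_{\frob}^2\le3K^2$ by \eqref{eq:bilinear}. The third term, multiplied by $1_{\good}$, has $L^2$ norm $\Oh(n^{-1/2})$ by Lemma~\ref{lem:sym}. Both terms therefore tend to zero in probability.

We next compare $\xi_n$ with a sum of independent variables. Fix $j\ne i$ and condition on $A_{ij}=s$. By \eqref{eq:ranks}, $(N+1)R_{ij}$ is then $1$ plus a sum of $N-1$ independent indicators. Hence the conditional variance of $R_{ij}$ is at most $1/(4N)$. Moreover, $2(N+1)\Ex[R_{ij}\mid A_{ij}=s]$ is obtained from
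\[
n^2H(s)=\sum_{a,b=1}^nF_{(g_a,g_b)}(s)
\]
by deleting the $n$ diagonal terms and replacing the terms $(i,j)$ and $(j,i)$ by $1$. As $2(N+1)=n^2-n+2$, the conditional mean of $R_{ij}$ is $H(s)+\Oh(1/n)$, uniformly in $s$ and $j$. Thus, uniformly in $j$,
\begin{equation}
\label{eq:pooled}
\Ex\big[(R_{ij}-H(A_{ij}))^2\big]=\Oh(n^{-2}).
\end{equation}
With $e_{g_j}$ denoting basis vectors of $\R^K$, compare
\[
\xi_n=\frac1{\sqrt n}\sum_{j\ne i}\big(R_{ij}-\Ex[R_{ij}]\big)e_{g_j}
\qquad\text{and}\qquad
\zeta_n=\frac1{\sqrt n}\sum_{j\ne i}\big(H(A_{ij})-\Ex[H(A_{ij})]\big)e_{g_j}.
\]
Centering does not increase the $L^2$ norm, so \eqref{eq:pooled} and the triangle inequality show that $\xi_n-\zeta_n$ has $L^2$ norm $\Oh(n^{-1/2})$.

The coordinates of $\zeta_n$ are independent. Coordinate $\ell$ is $n^{-1/2}$ times a sum of $n\pi_\ell-1\{\ell=k\}$ independent copies of the bounded variable $H(X)-\Ex[H(X)]$, where $X\sim F_{(k,\ell)}$. Hence $\Cov[\zeta_n]\to\Gamma^{(k)}$, and $\zeta_n$ converges in distribution to $\mathcal N_K(0,\Gamma^{(k)})$ by the central limit theorem. Both conclusions pass to $\xi_n$, since $\xi_n-\zeta_n\to0$ in $L^2$. As $\Xi_n\to\Xi$ and $V-U=(\wh U-UW_\star)W_\star^{\tp}$, Slutsky's theorem completes the proof.
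\end{proof}

\end{document}
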